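# A RECYCLING RELAXED PROJECTION METHOD AND A NUCLEAR NORM LAW FOR STREAMS OF SPLIT EQUALITY PROBLEMS WITH FIXED OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract** In real-time applications the split equality problem (SEP) is solved repeatedly, with the same linear operators and new convex constraints. We determine how many operator calls such a stream requires in the worst case, in Hilbert spaces of unrestricted dimension. We assume that every problem is consistent, that a bound $L$ on the operator norm and a bound on the norms of the solutions are known, and that the constraints may be violated by a prescribed positive tolerance. For every Gram matrix of solutions $W=[w_1,\dots,w_T]$, the minimax number of calls needed to reach residual $\varepsilon$ in all $T$ problems is $L\|W\|_*/(2\varepsilon)$ up to an additive error of $2T$, where $\|\cdot\|_*$ is the nuclear norm. The lower bound holds for randomized methods that know the Gram matrix. A deterministic relaxed projection method that does not know it comes within any prescribed factor greater than one of the upper bound. A thresholded form of the law has no additive term. It shows that an infinite stream whose solutions lie in an unknown compact set needs only finitely many operator calls in total. The saving concerns operator calls only; the number of half-space steps is bounded separately for each problem.

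**Keywords** Split equality problem, relaxed projection method, subspace recycling, oracle complexity, nuclear norm.

**MSC(2010)** 65K15, 90C25, 90C60, 47J25, 41A46.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex. Moudafi's *split equality problem* (SEP) [13] asks for
$$x\in C,\quad y\in Q,\quad Ax=By.$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [5]. Writing $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$, one seeks $w\in S$ with $Gw=0$.

Relaxed projection methods [8, 13, 23] avoid projecting onto $S$. They use a product $S_k$ of half-spaces obtained by linearizing the constraints. Recently, Wang, Ma, Shi and Chen [21] proposed the iteration
$$u_k=P_{S_k}(w_k-\lambda_kG^*Gw_k),\qquad w_{k+1}=P_{H_{w_k}}(w_k-\nu\lambda_kG^*Gu_k),$$
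whose second step uses the enlarged half-space
$$H_{w_k}=\{u:\langle w_k-\lambda_kG^*Gw_k-u_k,\,u-u_k\rangle\le\gamma_k\|w_k-u_k\|^2\}.\tag{1.1}$$
They study its weak convergence and the strong convergence of a Halpern variant. Their motivation is real-time processing in imaging and seismic exploration.

A real-time system has to solve many problems in succession. The instrument, described by $A$ and $B$, stays fixed while the data change. This leads to a *stream* of SEPs,
$$\text{find } w\in S_t=C_t\times Q_t\ \text{ with }\ Gw=0,\qquad t=1,2,\dots,\tag{1.2}$$
in which each problem, or *frame*, must be answered before the next is seen. Applying the operators is often the expensive step, as when it involves a wave simulation. We therefore ask how many operator calls the whole stream requires.

For one frame with a solution $w$, accelerated projected gradient descent [3] reaches residual $\varepsilon$ in $O(\|G\|\|w\|/\varepsilon)$ calls. Sharp constants for a single linear equation go back to Nemirovsky [14]. Karmarkar, O'Carroll and Sidford [10] improve the order for a single problem when the operator has a small Schatten norm.

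For sequences of problems, the tracking bounds of [9, 12] rely on small changes between consecutive problems. Srinivas and Blum [20] compete with several moving warm starts, and Pan et al. [16] use a stored library of solutions. Subspace recycling [7, 18, 19] is a standard technique for sequences of linear systems, and greedy reduced basis methods [4] count exact solves. In (1.2), however, consecutive sets may be far apart, solutions need not be unique, and a point with small residual need not be close to any solution. We know of no earlier result that determines the cost of such a stream.

We show that the cost is governed by the nuclear norm of the matrix of solutions. Suppose that $\|G\|\le L$ and that each frame has a solution of norm at most $R$, with $L$ and $R$ known. Fix any positive tolerance for the constraints. Let $\mathcal N^*(W,\varepsilon)$ be the minimax number of calls over all streams, in any dimension, that have solutions with the same inner products as $W=(w_t)$. For $T$ frames and every $W$ in the ball of radius $R$, we prove
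$$\frac{L\|W\|_*}{2\varepsilon}-T\ \le\ \mathcal N^*(W,\varepsilon)\ \le\ \frac{L\|W\|_*}{2\varepsilon}+2T.\tag{1.3}$$
Solving the frames separately puts $\sum_t\|w_t\|$ in place of $\|W\|_*$. If the solutions span an unknown subspace of dimension $r$, that sum and the length of the solution path can both be of order $RT$, whereas $\|W\|_*\le R\sqrt{rT}$.

For finite or infinite streams we also prove
$$\Lambda\Big(W,\frac{2\varepsilon}{L}\Big)\le\mathcal N^*(W,\varepsilon)\le7\Lambda\Big(W,\frac{\varepsilon}{2L}\Big),\qquad \Lambda(W,\tau):=\sup_{J\text{ finite}}\Big(\frac{\|W_J\|_*}{\tau}-|J|\Big),\tag{1.4}$$
where $W_J$ consists of the columns indexed by $J$. The upper bounds come from one algorithm, which knows nothing about $W$ beyond $R$ and never projects onto $C_t$ or $Q_t$. No error bound, Slater point or continuity in $t$ is needed.

Several ingredients are borrowed. We use deflation [18], residuals with orthogonality properties as in Craig's method [6], and an inner loop of Haugazeau type [2, 17]. Two kinds of oracle calls are counted separately, as in gradient sliding [11]. Storing a new direction after each difficult task appears in [1, 4], and random rotations are a standard tool for lower bounds [22]. The enlargement (1.1) from [21] also has a specific role here: reflecting in an enlarged half-space keeps the leading constant nearly optimal and makes the inner steps summable. The main new step is a certificate. Each frame that uses the operator produces a unit vector, orthogonal to all earlier ones, along which every solution of that frame of norm at most $R$ has a component at least proportional to the work spent.

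Section 2 fixes the model and collects four lemmas. Section 3 presents the algorithm and the upper bounds, and Section 4 proves the matching lower bounds. Section 5 treats infinite streams and video deblurring.

## 2. Preliminaries

Fix $L,R,\delta>0$ and $0<\varepsilon\le LR$, and put $F=G^*G$. The constraints are
$$C_t=\{x\in H_1:c_t(x)\le0\},\qquad Q_t=\{y\in H_2:q_t(y)\le0\},$$
with $c_t,q_t$ continuous and convex. A stream is *admissible* if the following hold.

**(A1)** $\|G\|\le L$.

**(A2)** The set $\Gamma_t=\{w\in S_t:Gw=0,\ \|w\|\le R\}$ is nonempty for every $t$.

**(A3)** For some $M\ge\delta/R$, all subgradients of $c_t$ and $q_t$ at points of norm at most $2R$ have norm at most $M$.

Define the convex set
$$S_t^\delta=\{(x,y):c_t(x)\le\delta,\ q_t(y)\le\delta,\ \|(x,y)\|\le2R\}.$$
An *$(\varepsilon,\delta)$-solution* of frame $t$ is a point $w\in S_t^\delta$ with $\|Gw\|\le\varepsilon$.

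A *method* knows the spaces and the numbers $L,R,\varepsilon,\delta$. It receives $c_t,q_t$ once it has answered frame $t-1$. It learns about the operators only through calls. In one *call* it chooses $(x,y)$ and receives $Ax,By$, and then chooses $v\in H_3$ and receives $A^*v,B^*v$. Thus one call evaluates $F$ at one point. Other computation and storage are unrestricted, and arithmetic is exact.

For a sequence $W=(w_t)$ and a finite index set $J$, let $W_J$ be the operator on $\mathbb R^J$ with columns $w_t$, $t\in J$. Its nuclear norm is $\|W_J\|_*=\operatorname{tr}(W_J^*W_J)^{1/2}$. This depends only on the inner products of the columns and does not decrease when $J$ grows. The empty set is allowed in (1.4), so $\Lambda\ge0$.

**Lemma 2.1.** [2] *If $z$ is the projection of $a$ onto a nonempty closed convex set $\Omega$ in a Hilbert space, then $\langle a-z,w-z\rangle\le0$ for all $w\in\Omega$. Every point $w$ satisfying this inequality also satisfies $\|w-a\|^2\ge\|z-a\|^2+\|w-z\|^2$.*

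**Lemma 2.2.** *Every orthonormal family $(e_t)_{t\in J}$ satisfies $\sum_{t\in J}\langle e_t,w_t\rangle\le\|W_J\|_*$. If the space has dimension at least $|J|$, some such family gives equality with all terms nonnegative.*

**Proof.** The operator $E$ with columns $e_t$ is an isometry, so $\operatorname{tr}(E^*W_J)\le\|W_J\|_*$. For equality, take the polar decomposition $W_J=E(W_J^*W_J)^{1/2}$ and extend $E$ to an isometry on $\mathbb R^J$. □

For $z=(x,y)$ with $\|z\|\le2R$, choose $\xi\in\partial c_t(x)$ and $\zeta\in\partial q_t(y)$, and define the relaxed set
$$S_t(z)=\{(x',y'):c_t(x)+\langle\xi,x'-x\rangle\le0,\ \ q_t(y)+\langle\zeta,y'-y\rangle\le0\}.$$
For $\|z\|>2R$, put $S_t(z)=\{w:\langle z,w\rangle\le R\|z\|\}$.

**Lemma 2.3.** *We have $\Gamma_t\subseteq S_t(z)$. If $z\notin S_t^\delta$, then $\|w-z\|\ge\delta/M$ for all $w\in S_t(z)$.*

**Proof.** The inclusion follows from the subgradient and Cauchy–Schwarz inequalities. If $\|z\|>2R$, the distance from $z$ to $S_t(z)$ exceeds $R\ge\delta/M$. Otherwise one constraint exceeds $\delta$, say $c_t(x)>\delta$, and then $M\|x'-x\|\ge c_t(x)>\delta$ on $S_t(z)$. □

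For a finite-dimensional subspace $V\subseteq H$ and $\eta>0$, put
$$\Pi=I-P_V,\qquad Z=(FV)^\perp,\qquad \langle u,v\rangle_\eta=\langle\Pi u,\Pi v\rangle+\eta\langle u,v\rangle.\tag{2.1}$$
The norm $\|\cdot\|_\eta$ is equivalent to the original one. We write $P^\eta$ for projections in this norm. Note that $\ker G\subseteq Z$.

**Lemma 2.4.** *Let $a\in Z$ and $p=\Pi a-L^{-2}Fa$. Then $\|Ga\|\le L\|\Pi a\|$, $p\perp V$, and*
$$\|p\|^2\le\|\Pi a\|^2-L^{-2}\|Ga\|^2,\qquad\langle p,w\rangle=\langle\Pi a,w\rangle\quad(w\in\ker G).$$

**Proof.** Since $F$ is self-adjoint, $Fa\perp V$. Hence $p\perp V$ and $\langle Fa,\Pi a\rangle=\langle Fa,a\rangle=\|Ga\|^2$. Expanding $\|p\|^2$ and using $\|Fa\|\le L\|Ga\|$ gives the displayed inequality, which implies $\|Ga\|\le L\|\Pi a\|$. Finally, $\langle Fa,w\rangle=0$ when $Gw=0$. □

## 3. Recycling relaxed projection algorithm and its complexity

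Choose $\gamma\in(0,1/2]$ and set
$$\lambda=2(1-\gamma),\qquad\rho=\frac{2R}{\gamma},\qquad\tau_0=\frac{\varepsilon}{2L},\qquad\underline\eta=\frac{\gamma\tau_0^2}{\rho^2},\qquad\kappa=\frac{\rho^2}{2\gamma^2}=\frac{2R^2}{\gamma^4}.$$
Between frames the algorithm stores an orthonormal basis of a subspace $V$ and the images of this basis under $F$. Initially $V=\{0\}$. The notation (2.1) refers to the current $V$.

---

**Algorithm 1** Recycling Relaxed Projection Algorithm (frame $t$).

**Step 0.** Set $n=0$, $a_0=s_0=0$, $\bar\mu=0$, $\eta=\underline\eta$ and $\Omega=H$.

**Step 1.** With $Z_n=\{z\in Z:\langle Fa_n,z\rangle=\langle Fs_n,z\rangle=0\}$, compute
$$z=P^\eta_{Z_n\cap\Omega}\,a_n,\qquad\mu=\bar\mu+\|z-a_n\|_\eta^2.$$

**Step 2 (rejection).** If $z\notin S_t^\delta$, set
$$\Omega:=S_t(z)\cap\{w:\langle a_n-z,w-z\rangle_\eta\le0\},$$
then set $\eta:=\max\{\eta,\mu/\kappa\}$ and return to Step 1.

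**Step 3 (acceptance).** Set
$$z_{n+1}=z,\qquad a_{n+1}=a_n+\lambda(z-a_n),\qquad s_{n+1}=s_n+z.$$
Then set $\bar\mu:=\mu$, $\eta:=\max\{\eta,\mu/\kappa\}$, $\Omega:=H$ and $n:=n+1$.

**Step 4.** If $n=1$ and $L\|\Pi z_1\|\le\varepsilon$, output $z_1$ and end the frame. Otherwise compute $Fz_n$ by one call, and obtain $Fa_n$ and $Fs_n$ by linearity. If $\|Gs_n\|>n\varepsilon$, return to Step 1.

**Step 5 (recycling).** Set $p=\Pi a_n-L^{-2}Fa_n$ and $e_t=p/\|p\|$. Compute $Fe_t$ by one call and add $e_t$ to $V$. Output $s_n/n$ and end the frame.

---

**Remark 3.1.** The set $\Omega$ is cut out by at most three half-spaces, and $Z_n$ is the orthogonal complement of finitely many stored vectors. Step 1 therefore needs only linear algebra on known vectors. The test in Step 4 uses $\|Gs_n\|^2=\langle Fs_n,s_n\rangle$. The point $a_{n+1}$ is the reflection of $a_n$ in the boundary of
$$\{w:\langle a_n-z,w-z\rangle_\eta\le\gamma\|a_n-z\|_\eta^2\},$$
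which is (1.1) without the gradient term. We prove below that $p\ne0$ in Step 5.

In the next two lemmas we fix one frame of an admissible stream and a point $w\in\Gamma_t$. The weight $\eta$ attached to an execution of Step 1 is the one used in that execution.

**Lemma 3.1.** *In Step 1 we always have $w\in Z_n\cap\Omega$. The successive values of $\eta$ and $\mu$ are nondecreasing, and $\eta\le\max\{\underline\eta,\mu/\kappa\}$. After a rejection with weight $\eta$, the next value of $\mu$ is larger by at least $\eta\delta^2/M^2$.*

**Proof.** We have $w\in\ker G\subseteq Z_n$. The inclusion $w\in\Omega$ follows by induction from Lemmas 2.1 and 2.3. The weights are nondecreasing by construction. After an acceptance, the next value of $\mu$ is at least $\bar\mu$, which is the previous value. After a rejection, let $z'$ and $\eta'\ge\eta$ be the next point and weight. The same two lemmas give
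$$\|z'-a_n\|_{\eta'}^2\ge\|z'-a_n\|_\eta^2\ge\|z-a_n\|_\eta^2+\|z'-z\|_\eta^2\ge\|z-a_n\|_\eta^2+\eta\delta^2/M^2.$$
The bound on $\eta$ follows from its update rule and the monotonicity of $\mu$. □

The following estimate is the certificate described in the introduction.

**Lemma 3.2.** *Consider any execution of Step 1, whether or not $z$ is accepted. Put*
$$a=a_n+\lambda(z-a_n),\qquad s=s_n+z,\qquad p=\Pi a-L^{-2}Fa.$$
*Let $h=\max\{0,\langle p,w\rangle\}/\|p\|$, with $h=0$ if $p=0$, and let $\hat h=\max\{h,\tau_0\}$. Then*
$$\|Gs\|\le\frac{L\hat h}{2(1-\gamma)},\qquad\eta\rho^2\le\frac{\gamma\hat h^2}{1-\gamma},\qquad\lambda(2-\lambda)\mu\le\frac{\hat h^2}{1-\gamma}.\tag{3.1}$$
*If $n=0$, then also $\|\Pi z\|\le\sqrt2\,\hat h$.*

**Proof.** Write $z_{n+1}=z$ and $a_{n+1}=a$. For $1\le i\le n+1$, let $\eta_i$ be the weight with which $z_i$ was computed, and put $u_i=z_i-a_{i-1}$. All these vectors lie in $Z$, and $\mu=\sum_{i=1}^{n+1}\|u_i\|_{\eta_i}^2$.

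Accepted points have norm at most $2R$. Hence $\|a_i\|\le(1-2\gamma)\|a_{i-1}\|+4(1-\gamma)R$ for $1\le i\le n$. By induction $\|a_i\|\le2R(1-\gamma)/\gamma$, and so
$$\|a_i-w\|\le\rho,\qquad0\le i\le n.$$

Lemmas 2.1 and 3.1 give $\langle u_i,z_i-w\rangle_{\eta_i}\le0$. Expanding $a_i=a_{i-1}+\lambda u_i$, we obtain
$$\begin{aligned}\|a_i-w\|_{\eta_i}^2+\lambda(2-\lambda)\|u_i\|_{\eta_i}^2&\le\|a_{i-1}-w\|_{\eta_i}^2\\&\le\|a_{i-1}-w\|_{\eta_{i-1}}^2+(\eta_i-\eta_{i-1})\rho^2,\end{aligned}$$
with the conventions $\eta_0=0$ and $\|v\|_0=\|\Pi v\|$. Sum over $i$, and use $a_0=0$ and $\|a-w\|_\eta\ge\|\Pi(a-w)\|$. This yields
$$\lambda(2-\lambda)\mu+\|\Pi a\|^2\le2\langle\Pi a,w\rangle+\eta\rho^2.\tag{3.2}$$
By Lemma 2.4, it follows that
$$\lambda(2-\lambda)\mu+L^{-2}\|Ga\|^2\le2\langle p,w\rangle-\|p\|^2+\eta\rho^2\le h^2+\eta\rho^2.\tag{3.3}$$

Next, the definition of $Z_{i-1}$ makes $Gz_i$ orthogonal to $Ga_{i-1}$. Therefore
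$$\|Ga_i\|^2=(1-\lambda)^2\|Ga_{i-1}\|^2+\lambda^2\|Gz_i\|^2,\qquad\|Gu_i\|^2=\|Ga_{i-1}\|^2+\|Gz_i\|^2.$$
These two identities combine to
$$2\lambda\|Gz_i\|^2=\|Ga_i\|^2-\|Ga_{i-1}\|^2+\lambda(2-\lambda)\|Gu_i\|^2.$$
Since $Gz_i$ is also orthogonal to $Gs_{i-1}$, we have $\|Gs\|^2=\sum_i\|Gz_i\|^2$. Moreover $\|Gu_i\|\le L\|u_i\|_{\eta_i}$ by Lemma 2.4. Summing over $i$ and applying (3.3) gives
$$2\lambda\|Gs\|^2\le\|Ga\|^2+\lambda(2-\lambda)L^2\mu\le L^2(h^2+\eta\rho^2).\tag{3.4}$$

We now bound $\eta$. If $\eta=\underline\eta$, then $\eta\rho^2=\gamma\tau_0^2$. Otherwise $\mu\ge\kappa\eta$ by Lemma 3.1. As $\lambda(2-\lambda)=4\gamma(1-\gamma)\ge2\gamma$, inequality (3.3) then gives $\eta\rho^2/\gamma\le h^2+\eta\rho^2$. In both cases the second inequality of (3.1) holds. Consequently
$$h^2+\eta\rho^2\le\frac{\hat h^2}{1-\gamma},\tag{3.5}$$
and the other two inequalities follow from (3.4) and (3.3).

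Finally, let $n=0$. Then $a=\lambda z$, $\mu\ge\|\Pi z\|^2$ and $\|p\|\le\lambda\|\Pi z\|$. Thus (3.2) gives
$$2\lambda\|\Pi z\|^2\le2\lambda h\|\Pi z\|+\eta\rho^2\le\lambda h^2+\lambda\|\Pi z\|^2+\eta\rho^2.$$
Since $\lambda\ge1$, (3.5) implies $\|\Pi z\|^2\le2\hat h^2$. □

**Theorem 3.1.** *On every admissible stream, Algorithm 1 returns an $(\varepsilon,\delta)$-solution of each frame. Let $\mathcal N$ be its total number of calls, and let $W=(w_t)$ be any choice of points $w_t\in\Gamma_t$.*

*(i) If the stream has $T<\infty$ frames, then*
$$\mathcal N\le\frac{L\|W\|_*}{2(1-\gamma)\varepsilon}+2T.$$

*(ii) For finite and infinite streams, $\mathcal N\le7\Lambda(W,\varepsilon/(2L))$.*

*(iii) Each frame has at most $10\gamma^{-4}(MR/\delta)^2\log_2(4LR/\varepsilon)$ rejections. A frame without calls has at most $15\gamma^{-4}(MR/\delta)^2$ rejections. At most $\mathcal N$ vectors are stored between frames.*

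**Proof.** In Lemma 3.2 we always have $\hat h\le R$. By (3.1), $\mu$ is bounded within a frame, so Lemma 3.1 allows only finitely many rejections. Also $\|Gs_n\|\le LR$, so Step 4 returns to Step 1 only finitely often. The output belongs to $S_t^\delta$ by convexity. Its residual is at most $\varepsilon$, either by the last test in Step 4 or by Lemma 2.4.

Suppose that frame $t$ makes a call and ends with $n$ accepted points. Apply Lemma 3.2, with $w=w_t$, to its last execution of Step 1. If $n=1$, then $\|\Pi z_1\|>2\tau_0$, so $\hat h>\sqrt2\,\tau_0$. If $n\ge2$, then
$$(n-1)\varepsilon<\|Gs_{n-1}\|\le\|Gs_n\|\le\frac{L\hat h}{2(1-\gamma)},$$
so $\hat h>2\tau_0$. In both cases $\hat h=h>0$. Hence $p\ne0$ and $h=\langle e_t,w_t\rangle$. The number $N_t=n+1$ of calls in this frame therefore satisfies
$$N_t\le2+\frac{L\langle e_t,w_t\rangle}{2(1-\gamma)\varepsilon},\qquad\langle e_t,w_t\rangle>\sqrt2\,\tau_0.\tag{3.6}$$

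By Lemma 2.4, $e_t$ is orthogonal to all previously stored directions. Summing (3.6) over the frames that make calls and applying Lemma 2.2 proves (i).

For (ii), put $y_t=\langle e_t,w_t\rangle/\tau_0>\sqrt2$. Then $N_t\le2+y_t/2\le7(y_t-1)$. For every finite set $J$ of frames that make calls, Lemma 2.2 gives
$$\sum_{t\in J}N_t\le7\Big(\frac{\|W_J\|_*}{\tau_0}-|J|\Big)\le7\Lambda(W,\tau_0).$$

For (iii), divide the executions of Step 1 in one frame into consecutive groups, the $j$th group having $2^j\underline\eta\le\eta<2^{j+1}\underline\eta$. Every execution in this group except the last has $\mu<2^{j+1}\kappa\underline\eta$, since otherwise the next weight would leave the group. Each rejection raises $\mu$ by at least $2^j\underline\eta\,\delta^2/M^2$. A group therefore contains at most
$$2+2\kappa M^2/\delta^2\le5\gamma^{-4}(MR/\delta)^2$$
rejections. By (3.1), $\eta/\underline\eta\le2R^2/\tau_0^2$, so there are at most $2\log_2(4LR/\varepsilon)$ groups.

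In a frame without calls, the last execution has $\mu=\|z_1\|_\eta^2\le4\tau_0^2+4R^2\eta$. If $\eta>\underline\eta$, then $\kappa\eta\le\mu$. Since $\kappa\ge32R^2$ and $\kappa\underline\eta\ge\tau_0^2$, this gives $\eta\le\frac{32}{7}\underline\eta$. Such a frame thus has at most three groups.

Lastly, each frame that makes calls makes at least two and stores exactly two new vectors. □

**Remark 3.2.** Parts (i) and (ii) do not depend on $M$ or $\delta$. They hold simultaneously for all choices of $W$, including the most favorable one. For fixed $\gamma$, part (iii) is within a logarithmic factor of the classical bound $(MR/\delta)^2$ for one nonsmooth convex problem in high dimension [15]. We claim no saving in these steps across frames.

## 4. Lower bounds and optimality

Let $W=(w_t)$ be a finite or infinite sequence in the ball of radius $R$ of a Hilbert space $\mathcal H$. An admissible stream *realizes* $W$ if there are $w_t^*\in\Gamma_t$ with $\langle w_t^*,w_{t'}^*\rangle=\langle w_t,w_{t'}\rangle$ for all $t,t'$.

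Define $\mathcal N^*(W,\varepsilon)$ as the least $N$, possibly infinite, for which some method has the following property. On every admissible stream realizing $W$, with probability at least $1/2$, it returns $(\varepsilon,\delta)$-solutions of all frames using at most $N$ calls. The method may be randomized, may depend on $W$, and has unlimited access to $c_t,q_t$ once frame $t$ has arrived.

We first show that a chain of random rotations can be followed only one link at a time. Let $f_0$ be uniform on the unit sphere of $\mathbb R^d$, and let $U_1,\dots,U_m$ be Haar distributed orthogonal matrices, all independent. Put $f_i=U_if_{i-1}$. A *round* has two halves. In the first, one vector is submitted to each $U_i$, simultaneously. In the second, one vector is submitted to each $U_i^{\mathsf T}$.

**Lemma 4.1.** *Suppose that an adaptive procedure makes at most $K$ rounds, is then shown $f_0$, makes at most $m-1$ further rounds, and outputs $\xi$ with $\|\xi\|\le1$. If $d>k:=2(K+m)$, then*
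$$\mathbb E\langle\xi,f_m\rangle^2\le\frac{2^k}{d-k}.$$

**Proof.** Fix the random seed of the procedure. By inserting zero queries, assume that it makes exactly $K$ and $m-1$ rounds in the two phases. At any stage, let $D_i$ be the span of the queries to $U_i$ and the answers from $U_i^{\mathsf T}$. Then $U_i$ is known on $D_i$, and $\dim D_i\le k$. Put
$$\omega=\frac1{d-k},\qquad\alpha_i=\mathbb E\|P_{D_i}f_{i-1}\|^2=\mathbb E\|P_{U_iD_i}f_i\|^2.$$

Each answer specifies one $U_i$ or $U_i^{\mathsf T}$ at a vector determined by the past. Hence, conditionally on $f_0$ and the transcript, the matrices remain independent, and $U_i$ restricts to a uniformly distributed isometry from $D_i^\perp$ onto $(U_iD_i)^\perp$.

Condition also on $U_1,\dots,U_{i-1}$, which fixes $f_{i-1}$. Then $f_i$ equals $U_iP_{D_i}f_{i-1}$ plus a rotation-invariant random vector in $(U_iD_i)^\perp$ of norm at most one. Consequently, if $\|v\|\le1$ and $v$ is determined by $f_0$ and the transcript, then for $i\ge1$
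$$\mathbb E\langle v,f_i\rangle^2\le\alpha_i+\omega,\qquad\text{and}\qquad\mathbb E\langle v,f_i\rangle^2\le\omega\ \text{ if }v\perp U_iD_i.\tag{4.1}$$

The second half of a round adds at most one orthogonal direction to $U_iD_i$, so it raises $\alpha_i$ by at most $\omega$. The first half adds at most one orthogonal direction to $D_i$. For $i\ge2$, it raises $\alpha_i$ by at most $\alpha_{i-1}+\omega$, by (4.1). Before $f_0$ is shown, it raises $\alpha_1$ by at most $1/d\le\omega$, because the query is independent of $f_0$.

Let $j$ be the number of first halves completed since $f_0$ was shown, and let $b=\max_{i>j}(\alpha_i+\omega)$. Initially $b=\omega$. The preceding estimates show that each half-round at most doubles $b$. At the end $j=m-1$, so (4.1) gives $\mathbb E\langle\xi,f_m\rangle^2\le\alpha_m+\omega\le2^k\omega$. □

We now construct random streams that realize a given $W$. Fix a finite index set $J$. Enlarging $\mathcal H$ if necessary, use Lemma 2.2 to choose orthonormal vectors $e_t$, $t\in J$, such that
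$$h_t:=\langle e_t,w_t\rangle\ge0,\qquad\sum_{t\in J}h_t=\|W_J\|_*.$$
A subset $J'\subseteq J$ and integers $m_t\ge1$, $t\in J'$, will be specified later.

For each $t\in J'$ take an independent chain as above, of length $m=m_t$. We omit the index $t$ on its matrices and vectors. Let $X_t=(\mathbb R^d)^{m+1}$, with elements $\xi=(\xi_0,\dots,\xi_m)$, and define
$$\|\xi\|_{X_t}^2=\frac12\sum_{i=1}^m\big(\|\xi_{i-1}\|^2+\|\xi_i\|^2\big),\qquad A_t\xi=\frac L2\,(\xi_i-U_i\xi_{i-1})_{i=1}^m\in(\mathbb R^d)^m.$$
Then $\|A_t\|\le L$, and $g_t=m^{-1/2}(f_0,\dots,f_m)$ is a unit vector in $\ker A_t$. Put
$$\mathcal H_0=\{e_t:t\in J'\}^\perp,\qquad H_1=\mathcal H_0\oplus\bigoplus_{t\in J'}X_t,\qquad H_2=\mathbb R,\qquad H_3=\bigoplus_{t\in J'}(\mathbb R^d)^{m_t}.$$
Let $A$ vanish on $\mathcal H_0$ and act as $A_t$ on $X_t$. Let $B=0$ and $q_t=0$. For $t\notin J'$ let $c_t=0$. For $t\in J'$ let
$$c_t(x)=\beta\big(h_t/\sqrt{m_t}-\langle f_0,\xi_0\rangle\big),$$
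where $\xi$ is the $X_t$-component of $x$ and $\beta>0$ is a constant.

The linear map $\iota$ that fixes $\mathcal H_0$ and sends $e_t$ to $g_t$, $t\in J'$, is an isometry from $\mathcal H$ into $\ker A$. Moreover $c_t(\iota w_t)=0$ for all $t$. Every stream of this form is therefore admissible and realizes $W$, with $w_t^*=(\iota w_t,0)$.

For $t\in J'$ and $\hat w\in S_t^\delta$ with $X_t$-component $\xi$, the Cauchy–Schwarz inequality and telescoping give
$$\begin{aligned}\|G\hat w\|&\ge\frac{L}{2\sqrt m}\sum_{i=1}^m\langle f_i,U_i\xi_{i-1}-\xi_i\rangle=\frac{L}{2\sqrt m}\big(\langle f_0,\xi_0\rangle-\langle f_m,\xi_m\rangle\big)\\&\ge\frac{Lh_t}{2m_t}-\frac L2\Big(\frac\delta\beta+|\langle f_m,\xi_m\rangle|\Big).\end{aligned}\tag{4.2}$$

Given the other chains, one call can be simulated by one round on chain $t$. Neither the operators nor the earlier frames depend on the vector $f_0$ of that chain. Lemma 4.1 can thus be applied to each chain separately.

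**Theorem 4.1.** *For every sequence $W$ in the ball of radius $R$,*
$$\Lambda(W,2\varepsilon/L)\le\mathcal N^*(W,\varepsilon)\le7\Lambda(W,\varepsilon/(2L)).$$
*If $W$ has $T<\infty$ terms, then also*
$$\frac{L\|W\|_*}{2\varepsilon}-T\le\mathcal N^*(W,\varepsilon)\le\frac{L\|W\|_*}{2\varepsilon}+2T.$$

**Proof.** The upper bounds follow from Theorem 3.1, the second by letting $\gamma\to0$.

For the lower bounds, fix a finite $J$ and use the construction with
$$m_t=\lceil Lh_t/(2\varepsilon)\rceil-1,\qquad J'=\{t\in J:m_t\ge1\},\qquad K=\sum_{t\in J'}m_t.$$
Then $K\ge L\|W_J\|_*/(2\varepsilon)-|J|$. It suffices to show $\mathcal N^*(W,\varepsilon)\ge K$, and we may assume $K\ge1$.

We have $Lh_t/(2m_t)>\varepsilon$ for all $t\in J'$. By (4.2), there are $\beta,\theta>0$, independent of $d$, such that every $(\varepsilon,\delta)$-solution of a frame $t\in J'$ satisfies $|\langle f_m,\xi_m\rangle|\ge\theta$.

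Consider any method. Let $\mathcal E_t$ be the event that it makes at most $K$ calls before frame $t$, makes fewer than $m_t$ calls during that frame, and returns an $(\varepsilon,\delta)$-solution of it. Condition on the other chains. Apply Lemma 4.1 to the procedure that simulates the method and outputs $\xi_m/(2R)$. This procedure outputs zero instead if a call limit would be exceeded or if no answer of norm at most $2R$ is returned. Markov's inequality gives
$$\mathbb P(\mathcal E_t)\le\frac{4R^2}{\theta^2}\cdot\frac{2^{4K}}{d-4K}.$$

If the method solves all frames with fewer than $K$ calls, then some $\mathcal E_t$, $t\in J'$, occurs. For large $d$ the union of these events has probability less than $1/2$. Hence no method succeeds with fewer than $K$ calls, with probability at least $1/2$, on every stream realizing $W$. □

A real-time system may impose a deadline in place of a residual tolerance. The same law holds in that case. Let $W$ be finite, and consider methods that make at most $N$ calls per frame and return points $\hat w_t\in S_t^\delta$. Let $\mathcal R^*(W,N)$ be the infimum over these methods of the supremum of $\mathbb E\sum_t\|G\hat w_t\|$ over admissible streams realizing $W$.

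**Theorem 4.2.** *For every finite sequence $W$ in the ball of radius $R$ and every integer $N\ge2$,*
$$\frac{L\|W\|_*}{2(N+1)}\le\mathcal R^*(W,N)\le\frac{L\|W\|_*}{2(N-1)}.$$

**Proof.** Run Algorithm 1 without its two stopping tests, accept exactly $N-1$ points per frame, and skip the recycling when $p=0$. Lemmas 3.1 and 3.2 do not use the stopping tests. Together with Lemma 2.2, they give
$$\sum_{t=1}^T\|G\hat w_t\|\le\frac{L(\|W\|_*+T\tau_0)}{2(1-\gamma)(N-1)}.$$
Here $\gamma$ and $\varepsilon$ are free parameters. Letting both tend to zero proves the upper bound.

For the lower bound, take $J'=J=\{1,\dots,T\}$ and $m_t=N+1$. Lemma 4.1 with $K=NT$ shows that $\mathbb E|\langle f_m,\xi_m\rangle|\to0$ as $d\to\infty$, in every frame and uniformly over methods. Sum (4.2) over $t$, take expectations, and let $d,\beta\to\infty$. □

**Remark 4.1.** The lower bounds use spaces of very large dimension, and they concern the worst stream realizing $W$. A particular stream, such as a well-conditioned one, may be much cheaper.

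## 5. Applications

### 5.1. Infinite streams

Let $\mathcal M$ be a nonempty subset of the ball of radius $R$. Let $\mathcal N^*(\mathcal M,\varepsilon)$ be the supremum of $\mathcal N^*(W,\varepsilon)$ over all finite and infinite sequences $W$ in $\mathcal M$. The Kolmogorov widths of $\mathcal M$ are
$$d_j=\inf_{\dim Y\le j}\ \sup_{w\in\mathcal M}\operatorname{dist}(w,Y),\qquad j\ge0,$$
where $Y$ ranges over linear subspaces.

**Theorem 5.1.** *(i) The number $\mathcal N^*(\mathcal M,\varepsilon)$ is finite for every $\varepsilon\in(0,LR]$ if and only if $\mathcal M$ is relatively compact.*

*(ii) If $d_j\asymp(j+1)^{-\alpha}$ with $\alpha>0$ and $\alpha\ne1/2$, then, as $\varepsilon\to0$,*
$$\mathcal N^*(\mathcal M,\varepsilon)\asymp(L/\varepsilon)^{\max\{2,\,1/\alpha\}},$$
*with constants depending on $\mathcal M$.*

*In both parts Algorithm 1 achieves the upper bound without knowing $\mathcal M$.*

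**Proof.** Let $\nu_n$ be the supremum of $\|W\|_*$ over sequences of $n$ points of $\mathcal M$, with $\nu_0=0$. Then
$$\sup_W\Lambda(W,\tau)=\sup_{n\ge0}(\nu_n/\tau-n).\tag{5.1}$$
We claim that for $n\ge1$
$$\max\{\sqrt n\,d_0,\ n\,d_{n-1}\}\le\nu_n\le2\sqrt n\sum_{j=1}^n\frac{d_{j-1}}{\sqrt j}.\tag{5.2}$$

Repeating one point gives the first lower bound. For the second, choose $n$ points successively, each at distance at least $d_{n-1}-\theta$ from the span of its predecessors. Apply Lemma 2.2 to their Gram–Schmidt vectors and let $\theta\downarrow0$.

For the upper bound, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W$, padded with zeros. The Eckart–Young theorem gives
$$j\,\sigma_{2j-1}^2\le\sum_{i\ge j}\sigma_i^2\le n\,d_{j-1}^2.$$
Since $\|W\|_*\le2\sum_{j=1}^n\sigma_{2j-1}$, this proves (5.2).

A bounded set is relatively compact exactly when $d_j\to0$. By (5.2), this is equivalent to $\nu_n=o(n)$, and hence to the finiteness of (5.1) for all $\tau>0$. Theorem 4.1 now gives (i).

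In (ii), (5.2) gives $\nu_n\asymp n^{1/2}$ when $\alpha>1/2$ and $\nu_n\asymp n^{1-\alpha}$ when $\alpha<1/2$. The supremum in (5.1) is then of order $\tau^{-2}$ or $\tau^{-1/\alpha}$, respectively, and Theorem 4.1 applies again. The last assertion is Theorem 3.1(ii). □

**Example 5.1.** Let $\mathcal M$ be the ball of radius $R$ in an unknown subspace of dimension $r$. Then $\nu_n\le R\sqrt{rn}$. Equality holds when $r$ divides $n$, as one sees by repeating an orthogonal basis. From (5.1) and Theorem 4.1,
$$r\Big\lfloor\frac{L^2R^2}{16\varepsilon^2}\Big\rfloor\le\mathcal N^*(\mathcal M,\varepsilon)\le\frac{7rL^2R^2}{\varepsilon^2}.$$
For the lower bound, take $n=r\lfloor R^2/(4\tau^2)\rfloor$ with $\tau=2\varepsilon/L$. The upper bound covers the entire stream, however long it is and however the sets $C_t,Q_t$ vary, provided each frame has a solution in $\mathcal M$.

### 5.2. Video deblurring

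**Example 5.2.** Consider the deblurring model of [21] for a sequence of images $x_t\in[0,255]^D$. Let $A$ be a fixed blur with $\|A\|\le1$. Suppose that the observations $b_t$ satisfy $\|b_t-Ax_t\|\le\ell_t$, with known noise levels $\ell_t$. Take $B=I$ and
$$c_t(x)=\max_i\max\{-x^{(i)},\,x^{(i)}-255\},\qquad q_t(y)=\|y-b_t\|-\ell_t.$$
The stream is admissible with $L=\sqrt2$ and $R=255\sqrt{2D}$. The points $w_t=(x_t,Ax_t)$ are solutions, and $\|W\|_*\le\sqrt2\|X\|_*$ for the noise-free video $X=[x_1,\dots,x_T]$.

By Theorem 3.1, Algorithm 1 returns images $\hat x_t$ that violate the pixel bounds by at most $\delta$ and satisfy $\|A\hat x_t-b_t\|\le\ell_t+\delta+\varepsilon$. It applies each of $A$ and $A^*$ at most
$$\frac{\|X\|_*}{(1-\gamma)\varepsilon}+2T$$
times. This bound does not involve the noise or the order of the frames. It is a guarantee on the fit to the data; a bound on $\|\hat x_t-x_t\|$ would require further assumptions.

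## 6. Conclusion

For consistent SEPs with fixed operators and known norm bounds, the worst-case number of operator calls for a stream of $T$ frames is $L\|W\|_*/(2\varepsilon)$ up to an additive error of $2T$. This holds for every Gram matrix of solutions, when the dimension is unrestricted. A relaxed projection method that recycles at most one direction per frame comes arbitrarily close to the leading constant without knowing that matrix. For infinite streams, a finite total number of calls can be guaranteed at every accuracy exactly when the set of possible solutions is relatively compact.

The method assumes exact arithmetic, and its storage grows with the number of frames that use the operators. We have not determined the best number of calls under a fixed storage limit.

## References

[1] M.-F. Balcan, A. Blum and S. Vempala, *Efficient representations for lifelong learning and autoencoding*, Conference on Learning Theory, 2015.

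[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[3] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2009, 2(1), 183–202.

[4] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal., 2011, 43(3), 1457–1472.

[5] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 1994, 8, 221–239.

[6] E. J. Craig, *The N-step iteration procedures*, J. Math. and Phys., 1955, 34, 64–73.

[7] P. F. Fischer, *Projection techniques for iterative solution of Ax = b with successive right-hand sides*, Comput. Methods Appl. Mech. Engrg., 1998, 163, 193–204.

[8] M. Fukushima, *A relaxed projection method for variational inequalities*, Math. Program., 1986, 35, 58–70.

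[9] T. Kamijima, N. Marumo and A. Takeda, *Accelerated proximal gradient method for non-strongly convex time-varying optimization*, arXiv:2610.11425, 2026.

[10] I. Karmarkar, L. O'Carroll and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, arXiv:2509.04426, 2025.

[11] G. Lan, *Gradient sliding for composite optimization*, Math. Program., 2016, 159, 201–235.

[12] L. Madden, S. Becker and E. Dall'Anese, *Bounds for the tracking error of first-order online optimization methods*, arXiv:2003.02400, 2020.

[13] A. Moudafi, *A relaxed alternating CQ-algorithm for convex feasibility problems*, Nonlinear Anal., 2013, 79, 117–121.

[14] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 1992, 8(2), 153–175.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] S. Pan, A. Castellano, Z. Shen and E. Mallada, *Memory-computation tradeoffs in semi amortized parametric optimization*, arXiv:2607.20769, 2026.

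[17] C. H. J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247, 2015.

[18] Y. Saad, M. Yeung, J. Erhel and F. Guyomarc'h, *A deflated version of the conjugate gradient algorithm*, SIAM J. Sci. Comput., 2000, 21(5), 1909–1926.

[19] K. M. Soodhalter, E. de Sturler and M. E. Kilmer, *A survey of subspace recycling iterative methods*, GAMM-Mitteilungen, 2020, 43(4).

[20] V. Srinivas and A. Blum, *Competitive strategies to use "warm start" algorithms with predictions*, arXiv:2405.03661, 2024.

[21] H. Wang, H. Ma, L. Shi and Y. Chen, *A novel relaxation projection method for solving split equality problems and its application in signal processing*, J. Appl. Anal. Comput., 2026, 16(5), 2751–2770.

[22] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 2016.

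[23] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Problems, 2004, 20(4), 1261–1266.
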